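# Network Functional Linear Regression with Inverse-Distance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately the autocorrelation coefficient of a network functional linear model can be estimated when $n$ evenly spread planar sites are joined by row-normalized inverse-distance weights. Let the empirical eigenvalues of the curves be $O(k^{-\alpha})$ and the slope coefficients be $O(k^{-\tau})$, with $\alpha>1$ and $\tau>1/2$. We give a closed-form estimator that is asymptotically normal with variance $1/J_n$, where $J_n=2c_0\{1-2/(2\alpha+4\tau-1)\}\log n$ and $c_0$ is explicit. For normal errors, $1/J_n$ is the exact asymptotic minimax risk for two kinds of curves: those with Matérn-type spatial dependence, and those whose scores follow the eigenvectors of the network. In these cases smoothness enters the first-order constant, and no estimator attains that constant for two values of $\tau$. For the second kind of curves, the minimax risk for the slope is also of order $1/\log n$. If, in addition, the slope coefficients have exact order $k^{-\tau}$ and random signs, composite least squares tuned by BIC returns the upper endpoint of the parameter interval with probability tending to one, whatever the true coefficient is.

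*Key words and phrases:* Composite least squares, Functional principal components, Inverse-distance weights, Minimax risk, Network autoregression.

## 1. Introduction

Functional linear regression explains a scalar response $Y_i$ by the integral of a curve $Z_i$ against an unknown slope $\beta$. Suppose that the eigenvalues of the predictor decay like $k^{-\alpha}$ and the coefficients of $\beta$ like $k^{-\tau}$. Under regularity conditions, functional principal component analysis (FPCA) then estimates $\beta$ with the optimal squared error $n^{-(2\tau-1)/(\alpha+2\tau)}$ (Hall and Horowitz, 2007).

For linked individuals, Yan and Ma (to appear) studied the model

$$Y_i=\int Z_i(t)\beta(t)\,dt+\rho\sum_{j=1}^n w_{ij}Y_j+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

and estimated $\rho$ by composite least squares after FPCA. In their crop-yield application, $W=(w_{ij})$ is the row-normalized matrix of inverse distances between counties, and the estimate of $\rho$ is $0.8775$. Such matrices fall outside their theory, which keeps the singular values of $W$ away from zero. The temperature curves of nearby counties are also far from independent. We therefore ask how much information about $\rho$ this network carries when the predictor is a curve, and what their estimator does on it.

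Dense networks are known to slow down estimation. For finitely many regressors, Lee (2004) found slower rates when the spatial lag of the mean is nearly collinear with the regressors. Hayes and Levin (2024) gave lower bounds of order $1/\|W\|_F$ for covariates independent of the network; see also Wang and Jadbabaie (2025). Smith (2009) described a downward bias under strongly connected weights. Functional spatial autoregressions were studied by Ahmed et al. (2022) and Mutis et al. (2026), the latter with independent curves and no truncation bias. Information of order $\log n$ also occurs in parametric geostatistics, for the Matérn range in dimension four (arXiv:2612.10006; arXiv:2612.19977). To our knowledge, no efficiency bound is available for inverse-distance weights with an infinite-dimensional regressor.

We make three contributions, under the conditions of Section 3 and, apart from the upper bound, for normal errors. First, we find the minimax risk for $\rho$, including its constant, for Matérn-type curves and for curves aligned with the network. The unknown slope removes the fraction $2/(2\alpha+4\tau-1)$ of the information available at a known zero slope. This fraction is positive at every finite smoothness, and the resulting constant cannot be attained adaptively. Second, for aligned curves, not knowing $\rho$ reduces the rate for the slope from polynomial to logarithmic. Third, for aligned curves and randomly signed slope coefficients of exact order $k^{-\tau}$, composite least squares lands on an endpoint of the parameter interval for two wide ranges of the number of components. That number, rather than the true $\rho$, decides which endpoint.

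Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials at the end.

## 2. Model and Estimation

### 2.1 Model and eigenbasis representation

The sites $s_1,\dots,s_n\in\mathbb R^2$ and the curves are nonrandom and may change with $n$. Put $r_{ij}=\|s_i-s_j\|$. Let $A$ have zero diagonal and off-diagonal entries $1/r_{ij}$, let $D=\operatorname{diag}(d_i)$ contain its row sums, and set $W=D^{-1}A$. Write

$$\Omega=D^{-1/2}AD^{-1/2}=\sum_{k=1}^n\omega_kv_kv_k^{\rm T},\qquad 1=\omega_1\ge\dots\ge\omega_n\ge-1,$$

with orthonormal $v_k$. Then $\psi_k=D^{-1/2}v_k$ is an eigenvector of $W$ with eigenvalue $\omega_k$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $n^{-1}\sum_iZ_i(t)Z_i(t')$. For $k\le n$, write the vector of $k$th scores as $(n\lambda_k)^{1/2}u_k$, where $u_1,\dots,u_n$ is an orthonormal basis of $\mathbb R^n$. Let $M_K$ be the orthogonal projection that removes $u_1,\dots,u_K$. For $\beta=\sum_kb_k\phi_k$, model (1.1) becomes

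$$S(\rho)Y=f+\varepsilon,\qquad S(\rho)=I-\rho W,\qquad f=\sum_{k\le n}\theta_ku_k,\quad \theta_k=(n\lambda_k)^{1/2}b_k .$$

We write $S=S(\rho)$ and $G=WS^{-1}$. Fix $0<\bar\rho<1$, $L>0$, $\alpha>1$ and $\tau>1/2$, and put $\kappa=\alpha+2\tau>2$. The parameter space is

$$\Theta_\tau=[-\bar\rho,\bar\rho]\times\mathcal B_\tau(L),\qquad \mathcal B_\tau(L)=\Big\{\sum_kb_k\phi_k:|b_k|\le Lk^{-\tau}\Big\}.$$

### 2.2 Estimation procedure

Let $K_0=\lceil n^{1/\kappa}\rceil$, $K_1=\lceil n^{2/(2\kappa-1)}\rceil$ and $m=\lceil\kappa\rceil$.

*Step 1.* Let $M$ be the orthogonal projection that removes the span of
$$\{\psi_k,\ W^lu_k:\ k\le K_1,\ 0\le l\le m\}.$$

*Step 2.* With $H=(W+W^{\rm T})/2$, compute

$$P=MHM-\frac{\operatorname{tr}(MH)}{\operatorname{tr}M}M,\qquad \hat\sigma^2=\frac{\|MY\|^2}{\operatorname{tr}M},\qquad \hat\rho=\frac{Y^{\rm T}PY}{2\hat\sigma^2\|P\|_F^2}.$$

Clip $\hat\rho$ to $[-1,1]$, and set it to zero if it is undefined.

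*Step 3.* Set $\hat\beta=\sum_{k\le K_0}(n\lambda_k)^{-1/2}\{u_k^{\rm T}S(\hat\rho)Y\}\phi_k$, omitting terms with $\lambda_k=0$.

The statistic $\hat\rho$ is a centered and rescaled residual Moran statistic (Cliff and Ord, 1981). Its centering is that of the adjusted score of Martellosio and Hillier (2020) at $\rho=0$. Removing network eigenvectors is the spatial filtering of Griffith (2003). The new element is the choice of the removed space and its dimension.

### 2.3 Selection of number of principal components

The cutoff $K_0$ is the usual one for estimating a slope. The larger cutoff $K_1$ is the one familiar from nonparametric testing (Ingster, 1993). It arises here because the network changes the variance of the $k$th spatial mode by order $k^{-1/2}$, whereas the predictor can contribute order $nk^{-\kappa}$. The two are equal at $k\asymp K_1$.

For comparison, the estimator $\check\rho_K$ of Yan and Ma minimizes

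$$Q_K(x)=\big\|[\operatorname{diag}\{S(x)^{\rm T}S(x)\}]^{-1}S(x)^{\rm T}M_KS(x)Y\big\|^2,$$

which we do over $|x|\le\bar\rho$. Let $\hat K$ minimize

$$\log\{n^{-1}\|M_KS(\check\rho_K)Y\|^2\}+KC_n/n$$

over $1\le K\le n/2$, where $C_n\to\infty$ and $C_n=o(n)$. This covers BIC, with $C_n=\log n$, and their modified criterion with $C_n=n^{0.3}$.

## 3. Theoretical Properties

The letters $c,C$ denote positive constants independent of $n$. For matrices, $\|\cdot\|$ is the operator norm. We use the following conditions.

**(C1)** $r_{ij}\ge cn^{-1/2}$ for $i\ne j$. There is a fixed bounded density $p$ with bounded support, and a partition of that support into cells $\mathcal C_1,\dots,\mathcal C_n$, such that $\int_{\mathcal C_i}p=1/n$ and $\|x-s_i\|\le Cn^{-1/2}$ on $\mathcal C_i$.

**(C2)** $\lambda_k\le Ck^{-\alpha}$ for all $k$.

**(C3)** The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

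**(C4)** *Matérn-type curves.* The Gram matrix $\Gamma=(\int Z_iZ_j)$ satisfies, for all $v\in\mathbb R^n$,
$$v^{\rm T}\Gamma v\ge c\int_{\mathbb R^2}\Big|\sum_jv_je^{{\rm i}\xi^{\rm T}s_j}\Big|^2(1+\|\xi\|^2)^{-\alpha}d\xi .$$

**(C5)** *Aligned curves.* For every $k\le n$, $\lambda_k\ge ck^{-\alpha}$ and $\operatorname{span}(u_1,\dots,u_k)=\operatorname{span}(\psi_1,\dots,\psi_k)$.

Condition (C1) covers regular and slightly perturbed grids. Conditions (C4) and (C5) are alternatives, and the upper bound for $\rho$ needs neither. Condition (C5) is an idealization in which the principal components are successively finer spatial patterns. It holds, together with (C2), for $Z_i=\sum_{k\le n}(nk^{-\alpha})^{1/2}u_{ki}\phi_k$ when the $u_k$ are obtained by orthonormalizing the $\psi_k$.

**Remark 1.** Under (C1), both (C2) and (C4) hold if $\Gamma_{ij}$ is a Matérn covariance of smoothness $\alpha-1$ evaluated at $s_i-s_j$. Condition (C4) is its spectral representation. For (C2), note that $\Gamma\preceq CEE^*$, where $E$ evaluates a function in the Sobolev space $H^\alpha(\mathbb R^2)$ at the sites. Piecewise polynomial approximation on squares of side $k^{-1/2}$ (Dupont and Scott, 1980) approximates $E$ with rank $O(k)$ and squared operator-norm error $O(nk^{-\alpha})$.

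Define

$$g(x)=\int\frac{p(y)}{\|x-y\|}dy,\qquad c_0=\pi\int\frac{p(x)^2}{g(x)^2}dx,\qquad J_n=2c_0\,\frac{2\kappa-3}{2\kappa-1}\,\log n .$$

**Theorem 1.** *Under (C1)–(C3), uniformly over $\Theta_\tau$,*
$$J_n^{1/2}(\hat\rho-\rho)\xrightarrow{\rm d}N(0,1)\qquad\text{and}\qquad J_nE(\hat\rho-\rho)^2\to1 .$$

Theorem 1 places no restriction on how the curves are related to the sites. To state its converse, fix $|\rho_0|<\bar\rho$ and $0<\eta\le\bar\rho-|\rho_0|$, and let

$$\mathcal N=\{(\rho,\beta):|\rho-\rho_0|\le\eta,\ \beta-\beta_0\in\mathcal B_\tau(\eta)\}.$$

Infima below are over all estimators, even those that know $\sigma$.

**Theorem 2.** *Assume (C1)–(C3) with normal errors. Suppose either that (C4) holds and $\beta_0=0$, or that (C5) holds and $\beta_0\in\mathcal B_\tau(L)$. Then*
$$\liminf_{n\to\infty}J_n\inf_{\tilde\rho}\sup_{\mathcal N}E(\tilde\rho-\rho)^2\ge1 .$$
*Consequently, under either (C4) or (C5),*
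$$\inf_{\tilde\rho}\sup_{\Theta_\tau}E(\tilde\rho-\rho)^2\sim\frac{2\alpha+4\tau-1}{2\alpha+4\tau-3}\cdot\frac1{2c_0\log n}.$$

The proof uses a random slope to imitate the covariance that the network creates at coarse scales. A random mean imitates a variance in a similar way in Wang et al. (2008).

**Remark 2.** With normal errors and known $(\beta,\sigma)$, the Fisher information for $\rho$ is $\operatorname{tr}G^2+\|G\|_F^2+\|Gf\|^2/\sigma^2$. At $\beta=0$ this is asymptotic to $2c_0\log n$, by Lemma 1 below. Hence the first factor in the minimax risk is the cost of not knowing the slope. For centered i.i.d. curves, the expected information is asymptotic to $\{2+E(\int Z_1\beta)^2/\sigma^2\}c_0\log n$, so independent sampling does not restore a polynomial rate.

**Theorem 3.** *Assume (C1)–(C3) with normal errors, and either (C4) or (C5). If an estimator satisfies $\limsup_nJ_n\sup_{\Theta_\tau}E(\tilde\rho-\rho)^2\le1$, then for every $\tau'\in(1/2,\tau)$,*
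$$(\log n)\sup_{\Theta_{\tau'}}E(\tilde\rho-\rho)^2\to\infty .$$

Thus efficiency at one smoothness forfeits even the rate at every lower smoothness. This is a trade-off of the kind studied by Brown and Low (1996). In the other direction, tuning $\hat\rho$ for too low a smoothness costs only a constant.

We next consider the slope. Under (C5), define

$$\gamma(\rho,\beta)=\sum_{k\le n}(n\lambda_k)^{-1/2}(u_k^{\rm T}Gf)\phi_k .$$

This is the slope that reproduces the mean of the network lag $WY$. It is as smooth as the members of the slope class (Lemma 4), which gives a functional form of the reflection problem of Manski (1993).

**Theorem 4.** *Assume (C1)–(C3) with normal errors, and (C5). Uniformly over $\Theta_\tau$,*
$$J_nE\|\hat\beta-\beta\|^2=\|\gamma(\rho,\beta)\|^2+o(1)=O(1).$$
*If $\beta_0\in\mathcal B_\tau(L)$ has a fixed nonzero coefficient sequence, then $\gamma_0=\gamma(\rho_0,\beta_0)$ satisfies $\|\gamma_0\|\asymp1$, and*
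$$\inf_{\tilde\beta}\sup_{\mathcal N}E\|\tilde\beta-\beta\|^2\ge\{1+o(1)\}\|\gamma_0\|^2/J_n .$$

Our last result describes composite least squares.

**Theorem 5.** *Assume (C1)–(C3) with normal errors, and (C5). Let the $|b_k|$ be nonrandom with $ck^{-\tau}\le|b_k|\le Lk^{-\tau}$, and let the signs of the $b_k$ be independent, symmetric and independent of the errors. There is $a_0>0$ such that, for every $\rho\in[-\bar\rho,\bar\rho]$ and every sequence $k_n\to\infty$, with probability tending to one:*

*(i) $\check\rho_K=\bar\rho$ for all $k_n\le K\le a_0n^{1/\kappa}$;*

*(ii) $\check\rho_K=-\bar\rho$ for all $n^{1/\kappa}/a_0\le K\le a_0n$;*

*(iii) $\check\rho_{\hat K}=\bar\rho$.*

The omitted components contribute order $nK^{1/2-\kappa}$ to the estimating equation, and the fitted noise contributes order $K^{1/2}$ with the opposite sign. In the two ranges one of these terms dominates, and it overwhelms the contribution of the true $\rho$.

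## 4. Conclusion and Discussion

On an evenly spread planar inverse-distance network, the noise carries about the same information about $\rho$ at each dyadic spatial scale. A functional predictor can mask a fixed fraction of these scales. This explains both the logarithmic rate and the appearance of smoothness in the constant.

The results have limits. Under (C4), the lower bound is proved near $\beta=0$. That determines the minimax risk, but faster estimation may be possible at particular nonzero slopes. Theorem 5 requires aligned curves and does not cover the window $K\asymp n^{1/\kappa}$. It shows that a large positive estimate can occur when $\rho=0$, but not that this happened in the crop data. Finally, a logarithmic leading term need not be accurate at moderate $n$. Randomly placed sites, whose unusually close pairs violate (C1), would be a natural next case.

## Supplementary Materials

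Throughout, $n$ is sufficiently large, and $X\simeq X'$ means $\|X-X'\|_F\le C$.

### S1. The spectrum of the network

Define the following matrices, including their diagonals:

$$F_t=\big(t(r_{ij}^2+t^2)^{-3/2}\big),\qquad A^h=\int_h^\infty F_t\,dt=\big((r_{ij}^2+h^2)^{-1/2}\big),\qquad \Omega^h=D^{-1/2}A^hD^{-1/2}.$$

The Fourier formula for the Poisson kernel gives

$$v^{\rm T}F_tv=\frac1{2\pi}\int\Big|\sum_jv_je^{{\rm i}\xi^{\rm T}s_j}\Big|^2e^{-t\|\xi\|}d\xi. \tag{S.1}$$

So $F_t$ is positive semidefinite and decreasing in $t$. Put $\Omega_K=\sum_{k\le K}\omega_kv_kv_k^{\rm T}$ and $W_K=D^{-1/2}\Omega_KD^{1/2}$.

**Lemma 1.** *Under (C1), the following hold uniformly in $1\le k,K\le n$ and $|\rho|\le\bar\rho$, with $h=K^{-1/2}$.*

*(a) $d_i\asymp n$, $\|W\|+\|S^{-1}\|\le C$, $W\simeq\Omega$ and $D^{-1}A^h\simeq\Omega^h$.*

*(b) $ck^{-1/2}-Cn^{-1/2}\le\omega_k\le Ck^{-1/2}$.*

*(c) $\Omega^h\simeq\Omega_K\simeq W_K$ and $G\simeq\Omega$.*

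*(d) $\sum_{k\le K}\omega_k^2=c_0\log K+o(\log n)$.*

*Proof.* Separation gives $\#\{j\ne i:r_{ij}\le r\}\le Cn\min(r^2,1)$. Hence, for nonincreasing $\varphi\ge0$,

$$\sum_{j\ne i}\varphi(r_{ij})\le Cn\int_0^1\varphi(r)r\,dr. \tag{S.2}$$

(a) By (S.2) and boundedness of the sites, $d_i\asymp n$. The norm bounds follow from $W=D^{-1/2}\Omega D^{1/2}$. The inequality $|a^{-1}-b^{-1}|\le|a-b|^{1/2}(a^{-3/2}+b^{-3/2})$ and (S.2) give

$$|d_i-d_j|\le\sum_{l\ne i,j}|r_{il}^{-1}-r_{jl}^{-1}|\le Cnr_{ij}^{1/2}.$$

Thus $W-\Omega$ and $D^{-1}A^h-\Omega^h$ have zero diagonal and off-diagonal entries $O(n^{-1}r_{ij}^{-1/2})$. The squares of these entries have bounded sum, by (S.2).

(b) For $t,h\ge h_0:=n^{-1/2}$, bounding absolute row sums by (S.2) gives

$$\|F_t\|\le Cn,\qquad \|\Omega-\Omega^h\|\le Ch.$$

Also $\Omega^h\succeq0$ and $\operatorname{tr}\Omega^h\le C/h$. Weyl's inequality yields $\omega_k\le C/(hk)+Ch$ and $\omega_n\ge-Ch_0$. The choice $h=k^{-1/2}$ proves the upper bound.

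For the lower bound, let $2h_0\le t\le1$, and cover the sites by $O(t^{-2})$ squares of diameter $t$. By Cauchy–Schwarz, at least $cn^2t^2$ ordered pairs $(i,j)$, counting $i=j$, have $r_{ij}\le t$. Hence $\|F_t\|_F^2\ge cn^2t^{-2}$.

Since $\operatorname{tr}F_t=nt^{-2}$, eigenvalues below $an$ contribute at most $an^2t^{-2}$ to $\|F_t\|_F^2$. Each other eigenvalue contributes at most $Cn^2$. For a small constant $a$, at least $c_1t^{-2}$ eigenvalues are therefore at least $an$, where $0<c_1\le1$.

Now $A^{h_0}\succeq(t/2)F_t$. Taking $t=(c_1/k)^{1/2}$ proves the lower bound for $k\le c_1n/4$. For larger $k$ it follows from $\omega_n\ge-Ch_0$ after enlarging $C$.

(c) By (b), $\Omega^h-\Omega_K$ has operator norm at most $Ch$. Its nuclear norm is at most $\operatorname{tr}\Omega^h+\sum_{k\le K}|\omega_k|\le C/h$. Hence $\Omega^h\simeq\Omega_K$. Conjugating gives $W_K\simeq D^{-1}A^h\simeq\Omega^h$. Finally, $G-W=\rho W^2S^{-1}$ and $\sum_k\omega_k^4\le C$.

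(d) For fixed $t$, replacing $1/r$ by $(r^2+t^2)^{-1/2}$ changes both $d_i/n$ and $g$ by $O(t)$, and the new kernel is Lipschitz. It follows from (C1) that $g$ is continuous and that $d_i=ng(x)\{1+o(1)\}$ uniformly in $i$ and $x\in\mathcal C_i$.

For $x\in\mathcal C_i$ and $y\in\mathcal C_j$, replacing $r_{ij}$ by $\|x-y\|$ changes $(r_{ij}^2+h^2)^{-1}$ by at most $Ch(\|x-y\|^2+h^2)^{-3/2}$. This has bounded integral against $p(x)p(y)$. With $q=p/g$ and $\chi(z)=\int q(x)q(x+z)dx$, we obtain

$$\|\Omega^h\|_F^2=\{1+o(1)\}\int\frac{\chi(z)}{\|z\|^2+h^2}dz+O(1).$$

The function $\chi$ is continuous with compact support, and $\pi\chi(0)=c_0$. So the right side is $c_0\log K+o(\log n)$. Now apply (c). ∎

In particular, $\|W\|_F+\|G\|_F\le C(\log n)^{1/2}$. Also, if an orthogonal projection $N$ annihilates $\psi_1,\dots,\psi_K$, where $0\le K<n$, then for each fixed $l\ge1$,

$$NW^l=ND^{-1/2}(\Omega-\Omega_K)^lD^{1/2},\qquad \|NW^l\|\le C(K+1)^{-l/2}. \tag{S.3}$$

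### S2. Proof of Theorem 1

In this section $K=K_1$, so $K\le 2n^{2/3}$ and $n\le K^{\kappa-1/2}$.

**Lemma 2.** *Under (C1) and (C2), uniformly over $\Theta_\tau$,*
$$\|P\|\le CK^{-1/2},\quad P\simeq\Omega-\Omega_K,\quad 2\|P\|_F^2\sim J_n,\quad \sum_iP_{ii}^2\le C,\quad \|MS^{-1}f\|^2\le CK^{1/2}.$$

*Proof.* The first bound follows from (S.3). Since $MW=M(W-W_K)$, Lemma 1 gives $MHM\simeq M(\Omega-\Omega_K)M$. The last matrix differs from $\Omega-\Omega_K$ by a matrix of rank $O(K)$ and norm $O(K^{-1/2})$. Because $\operatorname{tr}W=0$,

$$\operatorname{tr}(MH)=-\sum_{k\le K}\omega_k-\operatorname{tr}\{(I-M)(W-W_K)\}=O(K^{1/2}).$$

So the centering term in $P$ has Frobenius norm $O\{(K/n)^{1/2}\}$. This proves the second claim, and Lemma 1(d) gives the third. For the fourth, $P\simeq\Omega-\Omega^h$ with $h=K^{-1/2}$, and the diagonal entries of $\Omega-\Omega^h$ are $O(K^{1/2}/n)$.

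Finally, $\|M_Kf\|^2\le CnK^{1-\kappa}\le CK^{1/2}$. For $f_1=f-M_Kf$, the definition of $M$ gives $MS^{-1}f_1=\rho^{m+1}MW^{m+1}S^{-1}f_1$. By (S.3), its squared norm is at most $CnK^{-m-1}\le C$. ∎

Put $\mu=S^{-1}f$ and $N=2\rho PG+\rho^2G^{\rm T}PG$. Since $S^{-1}=I+\rho G$,

$$Y^{\rm T}PY=\varepsilon^{\rm T}P\varepsilon+\varepsilon^{\rm T}N\varepsilon+\mu^{\rm T}P\mu+2\mu^{\rm T}PS^{-1}\varepsilon .$$

Lemma 2 and $P=MPM$ give $|\mu^{\rm T}P\mu|\le C$ and $\|P\mu\|=o(1)$. Moreover, $\|N\|_F\le C\|P\|\|G\|_F=o(1)$.

Since $\operatorname{tr}P=0$, we have $\operatorname{tr}(PW)=\|P\|_F^2$. Using $G=W+\rho WG$, we get

$$\operatorname{tr}N=2\rho\|P\|_F^2+O(K^{-1/2}\log n).$$

Under (C3), $\operatorname{var}(\varepsilon^{\rm T}X\varepsilon)\le C\|X\|_F^2$ for every matrix $X$. Let $P^\circ$ be $P$ with its diagonal set to zero. Then

$$Y^{\rm T}PY=2\rho\sigma^2\|P\|_F^2+\varepsilon^{\rm T}P^\circ\varepsilon+\mathcal E_n,\qquad \sup_{\Theta_\tau}E\mathcal E_n^2\le C.$$

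The middle term does not depend on $(\rho,\beta)$, and its variance is asymptotic to $\sigma^4J_n$. A symmetric zero-diagonal quadratic form in centered i.i.d. variables with a fixed law of finite variance is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero (de Jong, 1987, Theorem 5.2). This applies because $\|P^\circ\|\le2\|P\|$. Both conclusions therefore hold for $Y^{\rm T}PY/(2\sigma^2\|P\|_F^2)$.

Next, $E\|MY-M\varepsilon\|^2\le CK^{1/2}$, so $E|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}K^{1/4}\le Cn^{-1/3}$. Hence $|\hat\sigma^2-\sigma^2|\le n^{-1/6}$ outside an event of probability $O(n^{-1/6})$. On that exceptional event the clipped estimator has loss at most 4. Clipping never increases the loss and is inactive with probability tending to one. This gives the normal limit and $\limsup J_nE(\hat\rho-\rho)^2\le1$. The reverse inequality follows from the normal limit. ∎

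### S3. Proof of Theorem 2

Let $K_2=\lfloor(n/\log n)^{2/(2\kappa-1)}\rfloor$. Under (C4) or (C5), $\lambda_k>0$ for all $k\le n$.

**Lemma 3.** *Assume (C1), (C2), and either (C4) or (C5). There is a matrix $B\succeq0$ with $B\simeq\Omega_{K_2}$, and hence $\|B\|\le C$, such that*
$$u_k^{\rm T}Bu_k\le Cn\lambda_kk^{-2\tau}/\log n\qquad(k\le n).$$

*Proof.* Write $K=K_2$. Under (C5), take $B=\sum_{k\le K}\omega_ku_ku_k^{\rm T}$. Lemma 1(b) gives $0<\omega_k\le Ck^{-1/2}\le Cnk^{-\kappa}/\log n$ for $k\le K$. In the basis $(u_k)$, the matrix $W_K$ is upper triangular with diagonal part $B$. Thus $2\|W_K-B\|_F^2=\|W_K-W_K^{\rm T}\|_F^2\le C$ by Lemma 1(c), and $B\simeq\Omega_K$.

Under (C4), put $h=K^{-1/2}$ and

$$\tilde A=\int_h^1F_t\,dt,\qquad B_0=\tilde A^{1/2}D^{-1}\tilde A^{1/2},\qquad B=(I-M_K)B_0(I-M_K).$$

By (S.1) and (C4), $F_t\preceq Ct^{-2\alpha}\Gamma$ for $t\le1$, where $\Gamma=\sum_kn\lambda_ku_ku_k^{\rm T}$. Hence $B_0\preceq CK^{\alpha-1/2}\Gamma/n$. This proves the diagonal bound, because $K^{\alpha-1/2}\le nk^{-2\tau}/\log n$ for $k\le K$, and $Bu_k=0$ for $k>K$.

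The entries of $A^h-\tilde A$ are bounded by 1, so Lemma 1 gives $\tilde AD^{-1}\simeq\Omega_K\simeq D^{-1}\tilde A$. In an eigenbasis of $\tilde A$, the inequality $|(ab)^{1/2}-a|\le|a-b|$ shows that

$$\|B_0-\tilde AD^{-1}\|_F\le\|D^{-1}\tilde A-\tilde AD^{-1}\|_F\le C .$$

Thus $B_0\simeq\Omega_K$. Finally, for $h\le t\le 1$,

$$\|M_KF_t\|_F^2\le\|F_t\|\operatorname{tr}(M_KF_t)\le Cn^2t^{-2\alpha}K^{1-\alpha}.$$

Integrating the square root gives $\|M_K\tilde A\|_F\le Cn$. Therefore $M_KB_0\simeq0$ and $B\simeq B_0$. ∎

**Lemma 4.** *Under (C1), (C2) and (C5), $\gamma(\rho,\beta)\in\mathcal B_\tau(C)$ uniformly over $\Theta_\tau$. If the coefficient sequence of $\beta$ is fixed and nonzero, then $\|\gamma(\rho,\beta)\|$ is bounded away from zero.*

*Proof.* The span of $u_1,\dots,u_{k-1}$ is invariant under $G$. By (S.3),

$$|u_k^{\rm T}Gf|\le\|M_{k-1}G\|\,\|M_{k-1}f\|\le Cn^{1/2}k^{-\kappa/2}.$$

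Dividing by $(n\lambda_k)^{1/2}$ proves the first claim.

For the second, $\|\gamma\|\ge cn^{-1/2}\|Gf\|\ge cn^{-1/2}\|Wf\|$. Fix $k$ beyond the first nonzero coefficient. Since $f-M_kf$ lies in the span of $\psi_1,\dots,\psi_k$,

$$\|Wf\|\ge c\omega_k\|f-M_kf\|-C\|M_kf\|\ge n^{1/2}\{ck^{-1/2}-Ck^{(1-\kappa)/2}\},$$

with constants independent of $k$. As $\kappa>2$, the expression in braces is positive for a large fixed $k$. ∎

Let $S_0,G_0,f_0$ correspond to $(\rho_0,\beta_0)$. Set $\gamma_0=\gamma(\rho_0,\beta_0)$ under (C5), and $\gamma_0=0$ under (C4). Put $\Delta=(\log n)^{-1/4}$. Draw $\delta$ from the density $\Delta^{-1}\cos^2\{\pi\delta/(2\Delta)\}$ on $[-\Delta,\Delta]$. Given $\delta$, draw $\zeta\sim N\{0,2\sigma^2(\Delta-\delta)B\}$, and set

$$\rho=\rho_0+\delta,\qquad \beta=\beta_0-\delta\gamma_0+\beta_\zeta,\qquad \beta_\zeta=\sum_{k\le n}(n\lambda_k)^{-1/2}(u_k^{\rm T}\zeta)\phi_k .$$

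By Lemma 3, the $k$th coefficient of $\beta_\zeta$ is conditionally normal with variance at most $C\Delta k^{-2\tau}/\log n$. A union bound and Lemma 4 give

$$\Pr\{(\rho,\beta)\notin\mathcal N\}\le n^{-1},\qquad E\|\beta_\zeta\|^2=o(1/\log n). \tag{S.4}$$

Now $f=(I-\delta G_0)f_0+\zeta$ and $S(\rho)=(I-\delta G_0)S_0$. Hence, given $\delta$, the observable vector $S_0Y-f_0$ is $N(0,\sigma^2\Sigma_\delta)$, where

$$\Sigma_\delta=(I-\delta G_0)^{-1}\{I+2(\Delta-\delta)B\}(I-\delta G_0)^{-\rm T}.$$

Uniformly in $\delta$, we have $\|\Sigma_\delta-I\|=O(\Delta)$ and

$$\|\partial_\delta\Sigma_\delta-(G_0+G_0^{\rm T}-2B)\|_F=O\{\Delta(\log n)^{1/2}\}.$$

Also $G_0+G_0^{\rm T}-2B\simeq2(\Omega-\Omega_{K_2})$. The Fisher information of this family is therefore, uniformly in $\delta$,

$$\mathcal I(\delta)=\tfrac12\|\Sigma_\delta^{-1/2}(\partial_\delta\Sigma_\delta)\Sigma_\delta^{-1/2}\|_F^2\sim2\sum_{k>K_2}\omega_k^2\sim J_n .$$

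The prior density has Fisher information $\pi^2/\Delta^2=o(J_n)$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,

$$E(\tilde\delta-\delta)^2\ge\{E\mathcal I(\delta)+\pi^2/\Delta^2\}^{-1}=\{1+o(1)\}/J_n. \tag{S.5}$$

Estimators of $\rho$ may be clipped to $[-1,1]$, so parameters outside $\mathcal N$ contribute at most $4/n$ to the Bayes risk. This proves the local bound. Taking $\rho_0=0$, $\beta_0=0$ and $\eta\le\min(L,\bar\rho)$, and using Theorem 1, gives the minimax risk. ∎

### S4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We may clip $\tilde\rho$ to $[-1,1]$. Use the preceding prior with $\rho_0=0$ and $\beta_0=0$. Both $\tilde\rho$ and $\hat\rho$ have Bayes risk at most $\{1+o(1)\}/J_n$. By (S.5) and Pythagoras' identity, both are within $o(J_n^{-1/2})$ of the posterior mean in $L^2$. Hence

$$J_n^{1/2}\{\tilde\rho(Y)-\hat\rho(Y)\}\to0\quad\text{in probability}. \tag{S.6}$$

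Let $B'$ and $K_2'$ be given by Lemma 3 for $\tau'$. Fix $a>0$, put $t=aJ_n^{-1/2}$, and draw $\zeta'\sim N(0,2\sigma^2tB')$ independently. Then $Y'=Y+S^{-1}\zeta'$ follows the model with $f=\zeta+\zeta'$. As in (S.4), its parameter lies in $\Theta_{\tau'}$ with probability tending to one.

Given $\delta$, the vectors $SY$ and $SY'$ are centered normal. The first covariance is at least $\sigma^2I$, and the second exceeds it by $2\sigma^2tB'$. The second moment of their likelihood ratio is $\prod_k(1-x_k^2)^{-1/2}$, where the $x_k$ are the eigenvalues of the standardized difference. These satisfy $\max_kx_k\to0$ and $\sum_kx_k^2\le4t^2\|B'\|_F^2\le Ca^2$. The second moment is thus bounded, and Cauchy–Schwarz shows that (S.6) also holds for $Y'$.

Next,

$$Y'^{\rm T}PY'-Y^{\rm T}PY=2Y^{\rm T}PS^{-1}\zeta'+\zeta'^{\rm T}S^{-\rm T}PS^{-1}\zeta'.$$

The first term is centered with variance $O(t\log n)=o(J_n)$. The second has conditional variance $O(t^2\log n)=O(1)$. Since $S^{-\rm T}PS^{-1}\simeq\Omega-\Omega_{K_1}$ and $B'\simeq\Omega_{K_2'}$, its conditional mean is

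$$2\sigma^2t\Big\{\sum_{K_1<k\le K_2'}\omega_k^2+o(\log n)\Big\}=2\sigma^2t\{\vartheta+o(1)\}\|P\|_F^2 .$$

Here $\vartheta=\lim_n\log(K_2'/K_1)/\log(n/K_1)>0$.

Also $E\|\zeta'\|^2\le Cn^{1/2}\|B'\|_F$, so passing from $Y$ to $Y'$ changes $\hat\sigma^2$ by $O_p(n^{-1/5})$. Theorem 1 now gives

$$J_n^{1/2}\{\tilde\rho(Y')-\rho\}\xrightarrow{\rm d}N(\vartheta a,1).$$

By Fatou's lemma, $\liminf J_n\sup_{\Theta_{\tau'}}E(\tilde\rho-\rho)^2\ge1+\vartheta^2a^2$. Since $a$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 4.* We have $S(\hat\rho)Y=f+\varepsilon-(\hat\rho-\rho)G(f+\varepsilon)$. Since $|\hat\rho-\rho|\le2$, Lemma 4 gives

$$E\|\hat\beta-\beta+(\hat\rho-\rho)\gamma(\rho,\beta)\|^2\le C(K_0^{\alpha+1}/n+K_0^{1-2\tau})=o(1/J_n).$$

Theorem 1 yields the first claim, and Lemma 4 gives $\|\gamma_0\|\asymp1$.

For the lower bound, use the prior of Section S3. Given $\tilde\beta$, let $\tilde\delta$ be $-\langle\tilde\beta-\beta_0,\gamma_0\rangle/\|\gamma_0\|^2$, clipped to $[-1,1]$. Then

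$$\|\gamma_0\|\,|\tilde\delta-\delta|\le\|\tilde\beta-\beta\|+\|\beta_\zeta\|.$$

Take $L^2$ norms on the event $(\rho,\beta)\in\mathcal N$, and apply (S.4) and (S.5). ∎

### S5. Proof of Theorem 5

In the basis $(u_k)$, $W$ is an upper triangular matrix $R$ with diagonal $(\omega_k)$. By (S.3), its $k$th row has norm at most $Ck^{-1/2}$. The coordinates of $f+\varepsilon$ are $e_k=\theta_k+z_k$, where the $z_k$ are i.i.d. $N(0,\sigma^2)$ and $\theta_k^2\asymp nk^{-\kappa}$. The $e_k$ are independent and centered, with $Ee_k^4\le3(Ee_k^2)^2$.

Let $R_K$ and $e_{>K}$ be obtained by deleting the first $K$ coordinates, and put

$$T_K=e_{>K}^{\rm T}R_Ke_{>K},\qquad V_K=\|R_Ke_{>K}\|^2+\|R_K^{\rm T}e_{>K}\|^2,\qquad m_K=K^{1/2}(1+nK^{-\kappa}).$$

Note that $m_K\ge n^{1/(2\kappa)}$.

*Step 1: expansion of the criterion.* The matrix $X=(I-\rho R_K)^{-1}$ is a block of $S^{-1}$, so it is bounded. The first $K$ coordinates of $M_KS(x)Y$ and of $S(x)^{\rm T}M_KS(x)Y$ vanish. Their remaining coordinates are, respectively,

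$$w=e_{>K}+(\rho-x)XR_Ke_{>K}\qquad\text{and}\qquad(I-xR_K^{\rm T})w .$$

Since $XR_K=R_K+\rho R_KXR_K$, we have, uniformly in $K$ and $|x|\le\bar\rho$,

$$\begin{aligned}\|M_KS(x)Y\|^2&=\|e_{>K}\|^2+2(\rho-x)T_K+O(V_K),\\ \|S(x)^{\rm T}M_KS(x)Y\|^2&=\|e_{>K}\|^2+2(\rho-2x)T_K+O(V_K).\end{aligned}\tag{S.7}$$

The second remainder is a polynomial of degree at most four in $x$, so its derivative is also $O(V_K)$.

The diagonal entries of $S(x)^{\rm T}S(x)$ are $1+x^2\sum_jw_{ji}^2$. Applying (S.2) to $\min(r^{-2},Cn)$ gives $\sum_jw_{ji}^2\le Cn^{-1}\log n$. The weights in $Q_K$ therefore change the derivative by at most $C\|Y\|^2n^{-1}\log n$. Thus, uniformly in $K$ and $x$,

$$Q_K'(x)=-4T_K+O(V_K)+O_p(\log n). \tag{S.8}$$

*Step 2: the sign of $T_K$.* As $K$ decreases,

$$T_K-ET_K=\sum_{k>K}\Big\{\omega_k(e_k^2-Ee_k^2)+e_k\sum_{l>k}R_{kl}e_l\Big\}$$

is a martingale. In the same direction $V_K$ is a submartingale, because its first term is increasing and its second is the squared norm of a martingale. The row bound gives

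$$\operatorname{var}T_K\le C(\log n+n^2K^{-2\kappa}),\qquad EV_K\le C(\log n+nK^{-\kappa}).$$

Put $U_K=(|T_K-ET_K|+V_K)/m_K$ for $1\le K<n$. For $a>0$, Doob's inequality yields

$$\Pr\Big(\max_{2^j\le K<2^{j+1}}U_K>a\Big)\le C(a^{-1}+a^{-2})(2^{-j/2}+n^{-1/(2\kappa)}\log n).$$

Summing over $j$ gives

$$\max_{k_n\le K<n}U_K=o_p(1),\qquad \max_{1\le K<n}U_K=O_p(1). \tag{S.9}$$

Because $\operatorname{tr}W=0$,

$$ET_K=\sum_{k>K}\omega_k\theta_k^2-\sigma^2\sum_{k\le K}\omega_k .$$

By Lemma 1(b), $|ET_K|\le Cm_K$ for all $K$. When $K/n$ is below a small constant, the two sums are positive and of exact orders $nK^{1/2-\kappa}$ and $K^{1/2}$. For small $a_0$, it follows that $ET_K\ge cm_K$ in range (i) and $ET_K\le-cm_K$ in range (ii).

By (S.8) and (S.9), with probability tending to one, $Q_K$ is strictly decreasing for every $K$ in range (i) and strictly increasing for every $K$ in range (ii). This proves (i) and (ii).

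*Step 3: the selected cutoff.* Write $\mathrm{SSE}_K(x)=\|M_KS(x)Y\|^2$, which is nonincreasing in $K$. We have $\max_KK^{-1}\sum_{k\le K}z_k^2=O_p(1)$. Given the signs, the sums $\sum_{k>K}\theta_kz_k$ are distributed as a Brownian motion at the times $\sigma^2\sum_{k>K}\theta_k^2$. Hence, uniformly in $K$,

$$2\Big|\sum_{k>K}\theta_kz_k\Big|\le\tfrac12\sum_{k>K}\theta_k^2+O_p(1).$$

Together with (S.7) and (S.9), this gives a random variable $\Xi=O_p(1)$ such that, for all $K\le n/2$ and $|x|\le\bar\rho$,

$$cnK^{1-\kappa}-\Xi(K+nK^{1/2-\kappa})\le \mathrm{SSE}_K(x)-\|z\|^2\le\Xi(K+nK^{1-\kappa}). \tag{S.10}$$

Applying (S.7) at $\lfloor n/2\rfloor$ also shows that all these sums of squares exceed $\sigma^2n/4$ with probability tending to one.

The cutoff $\hat K$ minimizes

$$\Psi(K)=n\log\{\mathrm{SSE}_K(\check\rho_K)/\|z\|^2\}+KC_n .$$

Let $K_*=\lceil(n/C_n)^{1/\kappa}\rceil$. Then $K_*\to\infty$ and $nK_*^{1-\kappa}\asymp K_*C_n=o(n)$. By (S.10), $\Psi(K_*)\le O_p(K_*C_n)$.

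Fix $a>1$. With probability tending to one, the following two bounds hold.

- For all $aK_*\le K\le n/2$, (S.10) gives $\Psi(K)\ge KC_n-C\Xi K\ge aK_*C_n/2$.
- For all $K\le K_*/a$, monotonicity and (S.10) at $\lfloor K_*/a\rfloor$ give $\Psi(K)\ge ca^{\kappa-1}K_*C_n$.

Letting $n\to\infty$ and then $a\to\infty$ shows that both $\hat K/K_*$ and $K_*/\hat K$ are $O_p(1)$. Since $K_*=o(n^{1/\kappa})$, part (i) with $k_n=K_*^{1/2}$ proves (iii). ∎

## References

Ahmed, M.-S., Broze, L., Dabo-Niang, S., and Gharbi, Z. (2022). Quasi-maximum likelihood estimators for functional linear spatial autoregressive models. In *Geostatistical Functional Data Analysis*. Wiley.

arXiv:2612.10006 (2026). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond.

arXiv:2612.19977 (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory.

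Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24:2524–2535.

Cliff, A. D. and Ord, J. K. (1981). *Spatial Processes: Models and Applications*. Pion.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75:261–277.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Griffith, D. A. (2003). *Spatial Autocorrelation and Spatial Filtering*. Springer.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, 35:70–91.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

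Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, 2.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *The Review of Economic Studies*, 60:531–542.

Martellosio, F. and Hillier, G. (2020). Adjusted QMLE for the spatial autoregressive parameter. *Journal of Econometrics*, 219:488–506.

Mutis, M., Beyaztas, U., and Shang, H. L. (2026). Robust spatial scalar-on-function regression: a Fisher-consistent redescending M-estimation approach. arXiv:2605.00470.

Smith, T. E. (2009). Estimation bias in spatial models with strongly connected weight matrices. *Geographical Analysis*, 41:307–332.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36:646–664.

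Wang, W. W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

Yan, X. and Ma, Y. (to appear). Network functional linear regression. *Statistica Sinica*. doi:10.5705/ss.202024.0282.
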